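# One Small Step-Size Stabilizes the Generalized Correntropy Filter for All Bounded Inputs under Symmetric Unimodal Power-Law Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the generalized maximum correntropy criterion (GMCC) algorithm was introduced, it was suggested that its probability of divergence (POD) may be zero for any input distribution. This was shown only for one tap without noise. We prove it for every filter length, every shape parameter α ≥ 1 and every input sequence in the unit ball that is independent of the noise. The noise is i.i.d., symmetric and unimodal with a regular power-law tail, and the step-size must lie below a bound that does not depend on the input or the initial weights. The input need not be stationary, mixing, Gaussian or persistently exciting. Under the same conditions, the mean square deviation is bounded uniformly in time and over all inputs. If the input is also rich enough for noiseless LMS to converge, the usual small step-size formula for the excess mean square error (EMSE) holds with a remainder that is uniform over inputs. Unimodality can be weakened to a sign condition, which is shown to be nearly necessary.**

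***Key Words:*** *Generalized correntropy; GMCC algorithm; probability of divergence; mean square stability; impulsive noise.*

## I. INTRODUCTION

An adaptive filter working in impulsive noise must limit the influence of large errors. Correntropy costs do this by nearly ignoring such errors. Chen, Xing, Zhao, Zheng and Príncipe [1] built a family of these costs on generalized Gaussian kernels and derived the GMCC algorithm. A main argument in its favor was stability. The least mean fourth algorithm can diverge at any step-size [2], whereas [1] suggested that GMCC may have zero POD regardless of the input distribution. The noiseless scalar case was proved there, and the vector case with noise was left open.

Existing analyses rely on the statistics of the input. Energy-conservation arguments [1], [3], [4] assume a Gaussian *a priori* error or a decoupling of input and error. Weak convergence theory [5], [6] lets the step-size vanish for a fixed input process with averaging properties. Moment bounds for stochastic gradient descent, such as [7], [8], use independent data and a cost that grows at infinity, which the bounded correntropy cost does not. Worst-case energy arguments cannot replace these assumptions, since even LMS can drift to infinity under bounded disturbances when excitation is lacking [9].

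In this work we remove all assumptions on the input except boundedness and independence from the noise. For symmetric unimodal noise with a regular power-law tail, a single range of small step-sizes gives mean square stability for all such inputs. Tapped delay lines, finite alphabets, nonstationary signals and arbitrary eigenvalue spreads are included. We also prove the small step-size EMSE formula of [1] whenever noiseless LMS converges on the same input. To our knowledge, no input-uniform result of this kind was known for an error nonlinearity that returns to zero. The step-size bound is not explicit, and purely light-tailed noise is not covered.

The main new idea is an induction on the filter length. In a frame that follows the mean trajectory, a filter with $m$ taps is a perturbed filter with $m-1$ taps. We combine this with established tools: the energy inequality behind the $H^\infty$ property of LMS [10], supermartingale bounds on passage times [11], asymptotic coupling [12], and the Poisson equation method [13].

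Section II gives the model and basic properties. Section III states the results. Section IV develops the induction, and Section V concludes. The longer proofs are in the appendices.

## II. THE GMCC ALGORITHM

### *A. Definition*

Let the desired signal be $W_*\cdot X_n+v_n$, with input $X_n\in\mathbb R^m$ and noise $v_n$. The weight error $w_n=W_*-W_n$ of the GMCC algorithm obeys

$$w_{n+1}=w_n-\eta f(t_n+v_n)X_n,\qquad t_n=w_n\cdot X_n, \tag{1}$$

where $f(e)=\exp(-\lambda|e|^\alpha)|e|^{\alpha-1}\operatorname{sign}(e)$. We fix $\alpha\ge1$ and $\lambda>0$, and take $w_0$ deterministic. The POD is $\mathbf P(|w_n|\to\infty)$. Put

$$\psi(t)=\mathbf Ef(t+v_0),\qquad a=\psi'(0),\qquad \nu=\mathbf Ef^2(v_0).$$

We write $|\cdot|$ for Euclidean and $\ell^2$ norms, $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\langle x\rangle=1+|x|$. The symbol $\asymp$ means that a ratio lies between two positive constants.

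**A1**: $|X_n|\le1$, and the sequence $(X_n)$ is independent of the sequence $(v_n)$.

**A2**: The $v_n$ are i.i.d. with an even density $p_v$ of bounded variation, and $p_v(v)\asymp\langle v\rangle^{-\gamma}$ for some $\gamma>1$. For large $v$, the density is $C^1$ with $-p_v'(v)\asymp v^{-\gamma-1}$. If $\alpha<2$, it is also Lipschitz on $\mathbb R$.

**A3**: $a>0$, and $t\psi(t)>0$ for $t\ne0$.

Any other input bound reduces to A1 by scaling.

### *B. Properties*

*Property 1*: Under A2, $\psi$ is odd, $\psi'$ is Lipschitz, $|\psi'(t)|\le C\langle t\rangle^{-\gamma-1}$, and $\psi(t)\asymp t^{-\gamma-1}$ for large $t$. For each $c>0$, $\mathbf Ee^{-c|t+v_0|}\le C\langle t\rangle^{-\gamma}$. If $p_v$ is unimodal, then A3 holds.

*Proof*: We have $f=-G'$ with $G(e)=e^{-\lambda|e|^\alpha}/(\lambda\alpha)$. Hence $\psi=-G*dp_v$ and $\psi'=f*dp_v$. In the latter convolution, either $f$ is Lipschitz, or $f$ has bounded variation and $p_v$ is Lipschitz. So $\psi'$ is Lipschitz. The tail estimates hold because $f$ and $G>0$ decay exponentially. For unimodal $p_v$ and $t>0$,

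$$\psi(t)=\int_0^\infty[G(t-v)-G(t+v)](-dp_v)>0,\qquad a=2\int_0^\infty f\,(-dp_v)>0.\quad\blacksquare$$

*Remark 1*: Thus A2 and A3 hold for Cauchy, Student and non-Gaussian symmetric stable noise. They also hold when any positive fraction of such noise contaminates a centered Gaussian or Laplace background, or a centered uniform background if $\alpha\ge2$.

The next property is a dual form of the LMS energy inequality [10].

*Property 2*: Let $\eta\le1$, let the inputs be deterministic, and let

$$x_{n+1}=(I-\eta X_nX_n^T)x_n-\eta a_nX_n+k_n.$$

Consider $\ell(x)=\eta^{-1/2}\theta\cdot x_N+\sum_{n<N}b_n\,x_n\cdot X_n$, and put $|\ell|^2=|\theta|^2+|b|^2$. There are vectors $\theta_n$ and a sequence $\beta$, depending only on $\ell$, $\eta$ and the inputs, such that $|\theta_n|\le|\ell|$, $|\beta|\le|\ell|$ and

$$\ell(x)=\eta^{-1/2}\theta_0\cdot x_0-\sum_{n<N}\beta_na_n+\eta^{-1/2}\sum_{n<N}\theta_{n+1}\cdot k_n.$$

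*Proof*: Set $\theta_N=\theta$, $\beta_n=\sqrt\eta\,\theta_{n+1}\cdot X_n$ and $\theta_n=\theta_{n+1}+\sqrt\eta(b_n-\beta_n)X_n$. The identity telescopes, and $|\theta_n|^2\le|\theta_{n+1}|^2+b_n^2-\beta_n^2$. ∎

## III. MEAN-SQUARE CONVERGENCE ANALYSIS

### *A. Mean Square Stability*

*Theorem 1*: Assume A2 and A3, and let $p\ge2$. There are $\eta_0>0$ and $C$, depending only on $m,p,\alpha,\lambda$ and $p_v$, such that for all $0<\eta\le\eta_0$, all inputs satisfying A1 and all $w_0$,

$$\sup_n\|w_n\|_p\le C\big(|w_0|+\sqrt\eta\big).$$

In particular, the POD is zero.

*Proof*: See Section IV.

*Remark 2*: Independence from the noise is essential. If $m\ge2$ and $X_n$ is a unit vector orthogonal to $w_n$, then $|w_{n+1}|^2=|w_n|^2+\eta^2f^2(v_n)$, and the filter diverges almost surely. So no one-step Lyapunov inequality valid for all pairs $(w,X)$ can prove Theorem 1.

### *B. Steady-State Mean Square Performance*

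Let $J_n=(I-a\eta X_{n-1}X_{n-1}^T)\cdots(I-a\eta X_0X_0^T)$ be the transition matrix of noiseless LMS. Let $\Sigma_n$ be the conditional mean of $w_nw_n^T$ given the input sequence.

*Theorem 2*: Assume A1–A3. There are $\eta_0>0$ and $C$, depending only on $m,\alpha,\lambda$ and $p_v$, such that for $0<\eta\le\eta_0$ and all $n$,

$$\Big\|\Sigma_n-J_nw_0w_0^TJ_n^T-\frac{\eta\nu}{2a}(I-J_nJ_n^T)\Big\|\le C\eta^{3/2}\Big(1+\frac{|w_0|^2}{\eta}\Big)^C. \tag{2}$$

If $J_n\to0$ almost surely, then for every $w_0$ we have $\limsup_n\|\Sigma_n-\frac{\eta\nu}{2a}I\|\le C\eta^{3/2}$ almost surely, and

$$\limsup_{n\to\infty}\Big|\mathbf Et_n^2-\frac{\eta\nu}{2a}\mathbf E|X_n|^2\Big|\le C\eta^{3/2}. \tag{3}$$

*Proof*: See Appendix D.

*Remark 3*: For $\alpha>1$ we have $a=\mathbf Ef'(v_0)$, so (3) is formula (58) of [1] with a uniform remainder. The condition $J_n\to0$ holds for stationary ergodic inputs with a nonsingular autocorrelation matrix. Indeed, infinitely many disjoint windows of a fixed length then have Gram matrices bounded below, and each contracts by a fixed factor.

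### *C. The Sign Condition*

Apart from its strictness, A3 cannot be weakened.

*Theorem 3*: Assume A2, and suppose that $\psi(t_*)<0$ for some $t_*>0$. For $m=1$ and every $\eta>0$, there are a deterministic input in $(0,1]$ and an initial weight for which the POD is at least $1/2$.

*Proof*: We use a fading input, as in the study of parameter drift [9]. Choose $0<\delta<t_*/2$ with $\psi<0$ on $[t_*-2\delta,t_*]$. Take $X_n=(n+n_0)^{-1/3}$ and $w_0=t_*/X_0$. Then

$$t_{n+1}=(X_{n+1}/X_n)t_n-\eta X_nX_{n+1}f(t_n+v_n).$$

For large $n_0$, the conditional drift is positive on that interval, and a step from above $t_*$ lands above $t_*-\delta$. The martingale part has total variance $O(n_0^{-1/3})$. By Doob's inequality, with probability at least $1/2$, its increment over every time interval is smaller than $\delta$ in modulus. On this event $t_n\ge t_*-2\delta$ for all $n$, so $w_n\to\infty$. ∎

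## IV. INDUCTION ON THE FILTER LENGTH

### *A. The Key Estimate*

Assume A1–A3. By conditioning, we take the inputs to be deterministic. Replacing $(f,\eta)$ by $(f/a,a\eta)$, we take $a=1$. Put

$$r(t)=\psi(t)-t,\qquad Y(w)=1+|w|^2/\eta.$$

Property 1 and A3 give $t\psi(t)\asymp t^2\langle t\rangle^{-\gamma-2}$ and

$$|r(t)-r(t')|\le C\min(1,|t|+|t'|)\,|t-t'|,\qquad |r(t+t')-r(t)-r(t')|\le C|tt'|. \tag{4}$$

The induction needs a larger class of recursions. Let $(\mathcal F_n)$ be a filtration such that $v_n$ is $\mathcal F_{n+1}$-measurable and independent of $\mathcal F_n$. Write $\mathbf E_n=\mathbf E[\,\cdot\,|\mathcal F_n]$. A *forced recursion with budget* $R\ge1$ is

$$w_{n+1}=w_n-\eta[f(e_n)+u_n]X_n+k_n,\qquad e_n=t_n+s_n+v_n, \tag{5}$$

with $t_n=w_n\cdot X_n$. The scalars $s_n,u_n$ are $\mathcal F_n$-measurable, and the vector $k_n$ is $\mathcal F_{n+1}$-measurable. We require, almost surely, that $|k_n|\le R\eta$ and

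$$\sum_nA_n\le R,\qquad\text{where } A_n=(s_n^2+u_n^2)\langle t_n\rangle^{\gamma+2}+\mathbf E_n|k_n|/\eta.$$

This class is preserved by conditioning and restarting at a stopping time.

From now on, the positive constants $C,c$ and the meaning of "small $\eta$" depend only on $m,R,p,\alpha,\lambda,p_v$, unless stated otherwise.

*Theorem 4*: For all $m\ge0$, $R\ge1$, $p\ge2$ and small $\eta$, every forced recursion with budget $R$ satisfies

$$\Big\|\sum_nb_nr(t_n)\Big\|_p\le C\sqrt\eta\,Y(w_0)^C\,|b| \tag{6}$$

for all deterministic, finitely supported sequences $b$.

The case $m=0$ is trivial. **In Lemmas 1–3 we assume Theorem 4 in dimension $m-1$, for all $R$ and $p$.** Each proof uses finitely many moments, so $\eta$ is decreased only finitely often.

### *B. Blocks and Epochs*

A *mean flow* is a solution of $y_{n+1}=y_n-\eta\psi(\bar t_n)X_n$, where $\bar t_n=y_n\cdot X_n$. With $\omega_n=\bar t_n\psi(\bar t_n)$ and small $\eta$,

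$$\eta\omega_n\le|y_n|^2-|y_{n+1}|^2\le2\eta\omega_n. \tag{7}$$

Divide time into *blocks* $[N_j,N_{j+1})$, with $N_0=0$. Here $N_{j+1}$ is the first time at which all mean flows started at time $N_j$ with norm $4\sqrt\eta$ have norm at most $2\sqrt\eta$. Each estimate below involves finitely many inputs. Replacing the later ones by the coordinate vectors in cyclic order, we may assume that all blocks are finite.

By minimality, each block has a *witness*: a mean flow with $\sqrt\eta\le|y_n|\le4\sqrt\eta$ on $[N_j,N_{j+1}]$ and $\sum\omega_n\le16$.

Let $J_{n,i}$ be the LMS transition matrix from time $i$ to time $n$. If $|y_i|=4\sqrt\eta$, then (4) and (7) give $\sum_{n\ge i} r(\bar t_n)^2\le C\eta$. Property 2 therefore yields

$$|y_n-J_{n,i}y_i|\le C\eta,\qquad\text{and hence}\qquad\|J_{N_{j+1},N_j}\|\le2/3. \tag{8}$$

An *epoch* compares (5) with one mean flow. Shift its starting time to $0$, and fix $M\ge K\ge8$ and $D\ge0$. Let $y$ be a mean flow on $[0,N]$ with

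$$|y_n|^2\ge\eta,\qquad\sum_{n<N}\omega_n\le2K,\qquad|w_0-y_0|\le D\sqrt\eta.$$

Define $\Delta_n=w_n-y_n$, $\Gamma_n=1+|\Delta_n|/\sqrt\eta$, $B_n=\omega_n\Gamma_n^{\gamma+4}$ and

$$\sigma(x)=N\wedge\min\{n:B_0+\dots+B_n>x\}.$$

Put $\tau=\sigma(2M)$. The epoch ends at $\sigma=\sigma(\Theta)$, where $\Theta$ is uniform on $[M,2M]$ and independent of the process. This randomization lets us bound moments at time $\sigma$ however large $N$ is. Finally, let

$$V_n=Y(w_n)+2|w_n|\Big(R-\sum_{i<n}A_i\Big),$$

where the sum includes costs incurred before the epoch. For small $\eta$, $Y(w_n)\le V_n\le2Y(w_n)$.

In the next lemma, $C_D$ may also depend on $D$. The constant $C_*$ and the bound on $\eta$ may also depend on $D,K,M$.

*Lemma 1*: For small $\eta$, the following statements hold.

1) $\|\Gamma_n1_{n\le\tau}\|_p\le C_D$, $\ \|\Gamma_\sigma\|_p\le C_D$, and $\mathbf P(\sigma<N)\le C_DK/M$.

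2) $\|\sum_{n<\sigma}b_nr(t_n)\|_p\le C_*\sqrt\eta\,Y(y_0)^\gamma|b|$.

3) If $D=0$, then $V_\sigma-V_0\le-\sum_{n<\sigma}\omega_n+Z+Z'$, where $\|Z\|_p\le C\sqrt K$, $\mathbf EZ'=0$ and $\|Z'\|_p\le C_*|w_0|$.

*Proof*: See Appendix A.

*Lemma 2*: Let $Y=Y(w_0)$. For small $\eta$, if $n$ lies in block $L$ and $b$ is supported in that block, then

$$\|w_n\|_p\le C\sqrt\eta\,\min\Big\{\sqrt Y,\ 1+\frac{Y^{\gamma+2}}{L+1}\Big\},\qquad\Big\|\sum_ib_ir(t_i)\Big\|_p\le C\sqrt\eta\,Y^C|b|.$$

*Proof*: See Appendix B.

*Lemma 3*: Let $b$ be supported in block $k$, with $|b|=1$, and let $S=\eta^{-1/2}\sum b_nr(t_n)$. Let $h(w)$ be the mean of $S$ for the unforced recursion started at $w$. For small $\eta$,

$$|h(w)|\le CY(w)^C(k+1)^{-2}. \tag{9}$$

If the recursion starts at $w$ and is forced only during block $0$, then

$$|\mathbf ES-h(w)|\le CY(w)^C(k+1)^{-2}\Big(\mathbf E\sum_nA_n\Big)^{1/2}. \tag{10}$$

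*Proof*: See Appendix C.

### *C. Completion of the Induction*

*Proof of Theorem 4*: Let $b^{(j)}$ be the restriction of $b$ to block $j$. Put

$$S_j=\eta^{-1/2}\sum_nb^{(j)}_nr(t_n),\qquad\beta_j=\sum_{k\ge j}|b^{(k)}|(k-j+1)^{-2}.$$

Young's inequality gives $|\beta|\le2|b|$. Let $\Phi_j(w)$ be the mean of $\sum_{k\ge j}S_k$ for the unforced recursion started from $w$ at time $N_j$. By (9), $|\Phi_j(w)|\le C\beta_jY(w)^C$. We have

$$\sum_jS_j=\Phi_0(w_0)+\sum_jU_j,\qquad U_j=S_j+\Phi_{j+1}(w_{N_{j+1}})-\Phi_j(w_{N_j}).$$

Lemma 2 gives $\|U_j\|_p\le C(\beta_j+\beta_{j+1})Y(w_0)^C$. By the Burkholder and Minkowski inequalities, the martingale $\sum_j(U_j-\mathbf E_{N_j}U_j)$ has $L^p$ norm at most $CY(w_0)^C|b|$.

The term $\mathbf E_{N_j}U_j$ is the change in the mean of $\sum_{k\ge j}S_k$ caused by forcing in block $j$ alone. Let $\bar A_j=\mathbf E_{N_j}\sum_{N_j\le n<N_{j+1}}A_n$. By (10),

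$$\sum_j|\mathbf E_{N_j}U_j|\le C\Big(\sum_j\beta_j^2Y(w_{N_j})^C\Big)^{1/2}\Big(\sum_j\bar A_j\Big)^{1/2}.$$

The dual Doob inequality states that $\|\sum_j\mathbf E_{N_j}x_j\|_p\le p\|\sum_jx_j\|_p$ for $x_j\ge0$. Thus $\|\sum_j\bar A_j\|_p\le pR$. Hölder's inequality and Lemma 2 now give (6). ∎

*Proof of Theorem 1*: Lemma 2 now holds in every dimension and gives the moment bound. By Fatou's lemma, $\liminf|w_n|<\infty$ almost surely. ∎

## V. CONCLUSION

For symmetric unimodal noise with a regular power-law tail, the GMCC algorithm with $\alpha\ge1$ and a small step-size is mean square stable on every bounded input that is independent of the noise. In this setting the divergence question of [1] has a positive answer. The small step-size EMSE formula also holds whenever noiseless LMS converges. Two problems remain open here: the case of purely light-tailed noise, and the best dependence of the step-size bound on the filter length.

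## APPENDIX A
## PROOF OF LEMMA 1

Call $n$ *near* if $|\bar t_n|\le1$, and *far* otherwise. For near $n$, $\omega_n\asymp\bar t_n^2$. For far $n$, $\omega_n\asymp|\bar t_n|^{-\gamma}$ and $|\psi(\bar t_n)|\le\omega_n$.

Let $P_n$ be the orthogonal projection onto $y_n^\perp$, and write $w_n=\rho_ny_n+z_n$ with $z_n=P_nw_n$. Both $|z_n|$ and $|\rho_n-1||y_n|$ are at most $|\Delta_n|$. Hence $|\rho_n|$, $\langle z_n\rangle$ and $\langle\Delta_n\rangle$ are at most $\Gamma_n$. Put $t_n'=z_n\cdot X_n$, so that $t_n=\rho_n\bar t_n+t_n'$.

*Step 1: Reduction of the dimension.* Put $s_n'=s_n+\rho_n\bar t_n$ and $u_n'=u_n-\rho_n\psi(\bar t_n)$. Since $y_n=y_{n+1}+\eta\psi(\bar t_n)X_n$,

$$z_{n+1}=P_{n+1}(x_n+k_n),\qquad x_n=z_n-\eta[f(t_n'+s_n'+v_n)+u_n']X_n.$$

Let $O_n$ be the plane rotation taking the direction of $y_n$ to that of $y_{n+1}$ (the identity if they agree). Its angle $\phi$ is acute, with $\sin\phi\le\eta|\psi(\bar t_n)|/|y_n|$. Using $|y_n|^2\ge\eta$, we get

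$$|P_{n+1}x_n-O_nP_nx_n|\le|x_n|\sin^2\phi+\frac{|x_n\cdot y_n|}{|y_n|}\sin\phi\le C\eta\omega_n\Gamma_n.$$

The deterministic maps $O_n$ identify all the spaces $y_n^\perp$ with $\mathbb R^{m-1}$. Under this identification, $z_n$ obeys (5) in dimension $m-1$. At near times its input is $P_nX_n$ and its scalar forcings are $s_n',u_n'$. At far times we give it zero input and zero scalar forcings. All remaining terms form its vector forcing $k_n'$.

We check the budget. At near times,

$$(s_n'^2+u_n'^2)\langle t_n'\rangle^{\gamma+2}\le C(A_n+B_n).$$

Indeed, $\langle t_n'\rangle\le2\langle t_n\rangle$ if $|\rho_n\bar t_n|\le1$, and $s_n^2+u_n^2\le R(\rho_n\bar t_n)^2$ otherwise. At far times,

$$\mathbf E_n|f(e_n)|\le C\langle t_n\rangle^{-\gamma}\le CB_n,\qquad|u_n|\le A_n+\langle t_n\rangle^{-\gamma-2}\le A_n+CB_n. \tag{A.1}$$

Thus $\mathbf E_n|k_n'|\le C\eta(A_n+B_n)$ at all times. Also $\sum_{n<\tau}B_n\le2M$, so $|k_n'|\le C_*\eta$ for $n<\tau$.

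Continue this recursion without forcing from time $\tau$ on. It has budget $C_*$ and initial norm at most $D\sqrt\eta$. Its *a priori* errors $\tilde t_n$ equal $t_n'$ at near times $n<\tau$.

We use Móricz's inequality [14] in the following form. If $p>2$ and the sum of a random sequence over each interval $I$ has $L^p$ norm at most $(\sum_Ib_n^2)^{1/2}$, then its maximal partial sum has $L^p$ norm at most $C_p|b|$. Together with the induction hypothesis, this gives

$$\Big\|\max_n\Big|\sum_{i<n}b_ir(\tilde t_i)\Big|\Big\|_p\le C_*\sqrt\eta\,|b|. \tag{A.2}$$

*Step 2: Linearization.* Let $\zeta_n=f(e_n)-\psi(t_n+s_n)$, a bounded martingale difference. Let $\tilde u_n=u_n+\psi(t_n+s_n)-\psi(t_n)$, so that $\sum\tilde u_n^2\langle t_n\rangle^{\gamma+2}\le C$. For near $n<\tau$,

$$\Delta_{n+1}=(I-\eta X_nX_n^T)\Delta_n-\eta[\zeta_n+\tilde u_n+r(\tilde t_n)+\epsilon_n]X_n+k_n,$$

where $\epsilon_n=r(t_n)-r(\bar t_n)-r(t_n')$. Set $\epsilon_n=0$ at all other times. By (4), $|\epsilon_n|\le C\Gamma_n|\bar t_n|$. Again by (4),

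$$|\epsilon_n|\le C|\rho_n\bar t_nt_n'|+|r(\rho_n\bar t_n)-r(\bar t_n)|\le C\Gamma_n|\bar t_n||\Delta_n|.$$

Therefore

$$|\epsilon|^2\le C_*\qquad\text{and}\qquad|\epsilon|^2\le C\eta\sum_{n<\tau}\omega_n\Gamma_n^4. \tag{A.3}$$

Let $\hat k_n=k_n$ at near times and $\hat k_n=\Delta_{n+1}-\Delta_n$ at far times. Then $|\hat k_n|\le C\eta$, and (A.1) gives $\mathbf E_n|\hat k_n|\le C\eta(A_n+B_n)$. For $\mathcal F_{n+1}$-measurable variables $a_n$, the exponential supermartingale shows that

$$0\le a_n\le1,\quad\sum\mathbf E_na_n\le1\quad\Longrightarrow\quad\mathbf E\exp\Big(\sum a_n\Big)\le e^2. \tag{A.4}$$

Hence $\|\sum_{n<\tau}|\hat k_n|\|_p\le C_*\eta$.

Apply Property 2 with the far inputs replaced by zero. Bound the $\zeta$ term by Burkholder's inequality, the $r$ term by (A.2), and the $\tilde u$ and $\epsilon$ terms by Cauchy–Schwarz. For every functional $\ell$ ending at time $n$, this gives

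$$\|\ell(\Delta)1_{n\le\tau}\|_p\le|\ell|\big(D+C+C_*\sqrt\eta+\||\epsilon|\|_p\big).$$

The first bound in (A.3) now shows that $\|\Gamma_n1_{n\le\tau}\|_{2p}\le C_*$. The second then shows that $\||\epsilon|\|_p\le C_*\sqrt\eta$. So for small $\eta$,

$$\|\ell(\Delta)1_{n\le\tau}\|_p\le(D+C)|\ell|, \tag{A.5}$$

with $C$ independent of $K$ and $M$. In particular, $\|\Gamma_n1_{n\le\tau}\|_p\le C_D$.

*Step 3: The random end point.* Given the whole process, the probability that $\sigma=n<N$ is at most $B_n1_{n\le\tau}/M$. Summing gives $\mathbf P(\sigma<N)\le C_DK/M$. For any variables $F_n$ determined by the process, the same bound and Cauchy–Schwarz give

$$\|F_\sigma\|_p\le C_D\max_n\|F_n1_{n\le\tau}\|_{2p}. \tag{A.6}$$

This proves statement 1.

At near times, $|r(t_n)-r(t_n')|\le C|w_n|\Gamma_n\sqrt{\omega_n}$. At far times, $|r(t_n)|\le C|w_n||\bar t_n|^{\gamma/2}\sqrt{\omega_n}$. Both bounds are at most $C\sqrt\eta\,Y(y_0)^\gamma\Gamma_n^2\sqrt{\omega_n}$. Statement 2 follows from Cauchy–Schwarz and (A.2).

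*Step 4: The drift.* Let $D=0$ and $\hat t_i=y_{i+1}\cdot X_i$, so that $|\hat t_i|\le|\bar t_i|$. Telescoping gives

$$\frac{y_n\cdot\Delta_n}{\eta}=-\sum_{i<n}\Big[\psi(\bar t_i)\Delta_i\cdot X_i+\hat t_i\big(\zeta_i+\tilde u_i+\psi(t_i)-\psi(\bar t_i)\big)\Big]+\sum_{i<n}\frac{y_{i+1}\cdot k_i}{\eta}.$$

Let $Q_n$ be the first sum, with its sign, omitting the terms $\hat t_i\zeta_i$ at far times. We claim that $\|Q_n1_{n\le\tau}\|_p\le C\sqrt K$.

At near times, $\psi(t_i)-\psi(\bar t_i)=\Delta_i\cdot X_i+r(\tilde t_i)+\epsilon_i$. The coefficients $\psi(\bar t_i)$ and $\hat t_i$ are deterministic, with $\ell^2$ norm at most $C\sqrt K$. Thus (A.5) and the other estimates of Step 2 bound the near part. At far times, Property 1 gives

$$|\psi(\bar t_i)||\Delta_i|+|\bar t_i||\psi(t_i)-\psi(\bar t_i)|\le C\sqrt\eta\,B_i,$$

and these terms sum to at most $C_*\sqrt\eta$. Finally, Cauchy–Schwarz gives $\sum_{i<\tau}|\bar t_i\tilde u_i|\le C(\sum_{i<\tau}\omega_i\Gamma_i^{\gamma+2})^{1/2}$, whose $L^p$ norm is at most $C\sqrt K$. This proves the claim.

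Expand $|w_\sigma|^2=|y_\sigma+\Delta_\sigma|^2$, and use (7) and $|w_\sigma|\le|w_0|+|\Delta_\sigma|$. We obtain the inequality in statement 3 with

$$Z=2Q_\sigma+|\Delta_\sigma|^2/\eta+2R|\Delta_\sigma|,$$

$$Z'=-2\sum_{i<\sigma,\ i\text{ far}}\hat t_i\zeta_i+\frac{2|w_0|}{\eta}\sum_{i<\sigma}\big(|k_i|-\mathbf E_i|k_i|\big).$$

The compensators $\mathbf E_i|k_i|$ are paid for by the budget term in $V$. The bound on $Z$ follows from (A.6). Given $\Theta$, the variable $Z'$ is a stopped martingale, so $\mathbf EZ'=0$. Since $|\hat t_i|\le|w_0|$, its moment bound follows from (A.1) and (A.4). ∎

## APPENDIX B
## PROOF OF LEMMA 2

Run consecutive epochs with independent thresholds $\Theta$. The type of an epoch depends on the value of $V$ at its start and on a large constant $V_*$.

- If $V>V_*$, the epoch is *descending*. Take $y_0=w_0$ and $D=0$. Let $N$ be the first time at which $\sum_{n<N}\omega_n\ge K$, where $K\ge\max\{8,\sup_tt\psi(t)\}$.
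- If $V\le V_*$, the epoch is *resting*. Take the witness of the current block and $D=\sqrt{V_*}+4$. Let $N$ be the end of that block.

For each type, choose $M$ so that $\mathbf P(\sigma<N)\le1/2$. The constants are fixed in this order: $K$, the descending $M$, a moment order $q$ large in terms of $p$, then $V_*$, the resting $M$, and finally $\eta$.

*Step 1: Descending epochs.* For large $V_*$, (7) gives $|y_n|\ge0.9|y_0|\ge\sqrt\eta$ throughout the epoch. Over any complete block inside it, (8) and Property 2 give

$$0.9|y_0|\le\tfrac23|y_0|+C\sqrt\eta\Big(\sum\bar t_n^2\Big)^{1/2}.$$

Hence that block contributes $\sum\omega_n\ge cV_0^{-\gamma/2}$. The epoch therefore meets at most $CV_0^\gamma$ blocks.

By Lemma 1, $V_\sigma+1\le V_0+\Xi$, where

$$\mathbf E\Xi\le1-K/2+C\sqrt K,\qquad\|\Xi\|_q^2\le C_*(1+\eta V_0).$$

Choose $K$ so that $\mathbf E\Xi\le-1$. For $x\ge V_0>V_*$, Taylor's formula gives

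$$\mathbf E(x+\Xi)_+^q\le x^q-qx^{q-1}+C_*x^{q-2}(1+\eta x)\le x^q,$$

provided $V_*$ is large and $\eta$ is small. Let $V^{(i)}$ be the value of $V$ after $i$ epochs. Then $(V^{(i)}+i)^q$ is a supermartingale along a run of descending epochs. Over such a run,

$$\mathbf P\Big(\max_i(V^{(i)}+i)>x\Big)\le(V^{(0)}/x)^q. \tag{B.1}$$

*Step 2: Cycles.* A *cycle* consists of one resting epoch, omitted if initially $V>V_*$, followed by descending epochs until $V\le V_*$. Consider a cycle started at $w$, and put $Y=Y(w)$. Let $H$ be the maximum of $V^{(i)}+i$ over the cycle. By (B.1) and Lemma 1, $\|H\|_{q-1}\le CY$. The cycle has at most $H$ epochs and meets at most $CH^{\gamma+1}$ blocks.

For a fixed time $n$ in the cycle, $|w_n|\le C\sqrt{\eta H}+|\Delta_n|$. Summing the conditional bounds of Lemma 1 over the epochs gives $\mathbf E[|\Delta_n|^p1_{n\in\rm cycle}]\le C\eta^{p/2}\mathbf EH$. Hence

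$$\|w_n1_{n\in\rm cycle}\|_p\le C\sqrt{\eta Y}. \tag{B.2}$$

If $n$ lies $l$ blocks after the starting block, then $1_{n\in\rm cycle}\le CH^{\gamma+1}/(l+1)$. By Hölder's inequality,

$$\|w_n1_{n\in\rm cycle}\|_p\le C\sqrt\eta\,Y^{\gamma+2}/(l+1). \tag{B.3}$$

Statement 2 of Lemma 1 gives

$$\Big\|\sum_{n\in\rm cycle}b_nr(t_n)\Big\|_p\le C\sqrt\eta\,|b|\sum_{i\ge0}\|H^\gamma1_{H>i}\|_p\le C\sqrt\eta\,Y^C|b|. \tag{B.4}$$

*Step 3: Summation.* Every cycle after the first starts with $Y\le V_*$. Its resting epoch finishes the current block with conditional probability at least $1/2$. So the probability that more than $i$ such cycles start in a given block is at most $2^{-i}$.

By (B.3), these cycles contribute at most $C\eta^{p/2}\sum_l(l+1)^{-p}\le C\eta^{p/2}$ to $\mathbf E|w_n|^p$. The first cycle is covered by (B.2) and (B.3). This proves the first estimate.

For block $0$, the second estimate follows by summing (B.4) over the cycles, with the weights $2^{-i/p}$. For block $L$, condition at time $N_L$ and use the first estimate. ∎

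## APPENDIX C
## PROOF OF LEMMA 3

Let $w_n$ be forced only in block $0$. We compare it with an unforced recursion $w_n'$ up to time $N=N_{k+1}$. In this appendix, primes refer to that recursion. Put

$$\xi_n=w_n-w_n',\qquad g_n=\xi_n\cdot X_n,\qquad\pi_n=\langle t_n\rangle^{-\gamma},$$

$$Y=Y(w_0)+Y(w_0'),\qquad\varepsilon^2=|\xi_0|^2/\eta+\mathbf E\sum A_n.$$

Following the asymptotic coupling method [12], we alter the noise of $w'$ so that the two paths approach each other.

*Step 1: The coupling.* If $\alpha\ge2$, take $p_1(v)=c\langle v\rangle^{-\gamma}\le p_v(v)$. Otherwise take $p_1=p_v$. In both cases $\log p_1$ is Lipschitz. Using independent randomization, *mark* $v_n$ with probability $p_1(v_n)/p_v(v_n)$.

Choose $e_*\ge3$ with $f'\le-c$ on $[e_*,e_*+4]$. For a large constant $T$, take a smooth function $\vartheta:\mathbb R\to[-T,1]$ with these properties:

- $\vartheta=0$ on $[-1,1]$, and $\vartheta=1$ outside a bounded set;
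- $\vartheta\ge0$ outside $[e_*+1,e_*+3]$;
- $\vartheta=-T$ on an interval of length one.

Choose $\delta>0$ with $\delta T\le1/2$ and $\delta\sup|\vartheta'|\le1/2$. Let $\varphi$ be the first time at which $|\xi_n|+|s_n|>\delta$. Put $x_n=g_n+s_n$, and drive $w'$ by

$$v_n'=v_n+x_n(1-\vartheta(e_n))$$

if $n<\varphi$ and $v_n$ is marked. Otherwise put $v_n'=v_n$.

For $n<\varphi$, the difference of the two nonlinearities is $D_n=f(e_n)-f(e_n-x_n\vartheta(e_n))$, with $\vartheta$ replaced by $1$ on unmarked samples. Where $\vartheta\ge0$, we have $|D_n|\le C|x_n|e^{-c|e_n|}$, with constants independent of $T$. Where $\vartheta<0$, we have $x_nD_n\ge0$, and $x_nD_n\ge cTx_n^2$ where $\vartheta=-T$. By A2 and Property 1, we can therefore fix $T$ so that

$$\mathbf E_nD_n=\kappa_nx_n\ \text{ with }\kappa_n\asymp\pi_n,\qquad\mathbf E_nD_n^2\le C\pi_nx_n^2,\qquad|D_n|\le C|x_n|.$$

Now $\xi_{n+1}=\xi_n-\eta(D_n+u_n)X_n+k_n$. Expanding the square gives, for $n<\varphi$ and small $\eta$,

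$$\mathbf E_n|\xi_{n+1}|^2\le|\xi_n|^2-c\eta\pi_ng_n^2+C\eta A_n. \tag{C.1}$$

Consequently,

$$\mathbf E|\xi_{n\wedge\varphi}|^2\le C\eta\varepsilon^2,\qquad\mathbf E\sum_{n<\varphi}\pi_ng_n^2\le C\varepsilon^2,\qquad\mathbf P(\varphi<N)\le C\eta\varepsilon^2+C\,\mathbf E\sum A_n. \tag{C.2}$$

*Step 2: Change of measure.* On marked samples, $v_n\mapsto v_n'$ is an increasing diffeomorphism. Put

$$l_n=\frac{p_1(v_n')}{p_1(v_n)}\frac{dv_n'}{dv_n}$$

on these samples, and $l_n=1$ on the others. Under $d\mathbf P'=\prod_{n<N}l_n\,d\mathbf P$, each $v_n'$ has density $p_v$ given the past. So under $\mathbf P'$, $w'$ is the unforced algorithm.

The factor $l_n$ has conditional mean one and is bounded away from zero. Also $|l_n-1|\le C|x_n|$, and $l_n=1$ unless $e_n$ lies in a fixed bounded set. Hence $-\mathbf E_n\log l_n\le C\pi_nx_n^2\,1_{n<\varphi}$. By (C.2), the Kullback–Leibler divergence $\mathcal K$ of $\mathbf P$ from $\mathbf P'$ is at most $C\varepsilon^2$. We use the standard inequalities [15, Ch. 2]

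$$\int\big(\sqrt{d\mathbf P}-\sqrt{d\mathbf P'}\big)^2\le\mathcal K,\qquad\int d\mathbf P\wedge d\mathbf P'\ge\tfrac12e^{-\mathcal K}.$$

Let $\Lambda$ be the restriction of $\mathbf P\wedge\mathbf P'$ to $\{\varphi\ge N\}$. Since $(1-x)_+\le2|1-\sqrt x|$, the first inequality and (C.2) give

$$\int|F|\,d(\mathbf P-\Lambda)\le C\varepsilon\|F\|_{L^2(\mathbf P)} \tag{C.3}$$

for every $F$. The same holds with $\mathbf P'$ in place of $\mathbf P$. If there is no forcing, the second inequality shows that the mass of $\Lambda$ is at least

$$\tfrac12e^{-C\varepsilon^2}-C\eta\varepsilon^2. \tag{C.4}$$

*Step 3: Contraction.* Let $\chi_j=|\xi_{N_j}|1_{\varphi\ge N_j}$ and $Y_j=Y(w_{N_j})$. Let $d_j=\eta\,\mathbf E_{N_j}\sum\pi_ng_n^21_{n<\varphi}$, with the sum taken over block $j$. For $j\ge1$ there is no forcing. Property 2, applied to each coordinate, and (8) give

$$\chi_{j+1}\le\tfrac23\chi_j+C\sqrt\eta\sum\beta_n|g_n|1_{n<\varphi},$$

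where $\beta\ge0$ is deterministic and $|\beta|\le m$. By Lemma 2, $\mathbf E_{N_j}\pi_n^{-1}\le CY_j^{\gamma/2}$. Cauchy–Schwarz and (C.1) thus yield

$$\mathbf E_{N_j}\chi_{j+1}\le\tfrac23\chi_j+CY_j^{\gamma/4}\sqrt{d_j},\qquad\mathbf E_{N_j}\chi_{j+1}^2\le\chi_j^2-c\,d_j.$$

Use the first bound when its last term is at most $\chi_j/6$, and the second otherwise. In either case,

$$\mathbf E_{N_j}\chi_{j+1}\le(1-cY_j^{-\gamma/2})\chi_j.$$

The event that $Y_j^\gamma\le L$ for all $1\le j<L$ therefore contributes at most $Ce^{-c\sqrt L}\sqrt\eta\,\varepsilon$ to $\mathbf E\chi_L$. By Lemma 2, its complement has probability at most $CY^qL^{1-q/\gamma}$, for any fixed $q$ and small $\eta$. Also $\|\chi_L\|_2\le C\sqrt\eta\,\varepsilon$. Taking $q$ large and interpolating between the first and second moments, we obtain

$$\|\chi_L\|_{3/2}\le C\sqrt\eta\,\varepsilon Y^CL^{-6},\qquad L\ge1. \tag{C.5}$$

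*Step 4: Comparison of means.* For $j\le k$, let $h_j(w)$ be the mean of $S$ for the unforced recursion started from $w$ at time $N_j$. By Lemma 2, $|h_j(w)|\le CY(w)^C$. The function $h_j$ is odd, because the noise is symmetric and $f,r$ are odd.

By (4), Cauchy–Schwarz, Lemma 2 and (C.2),

$$\int|S-S'|\,d\Lambda\le C\Big(\int\sum b_n^2\frac{t_n^2+t_n'^2}{\eta\pi_n}\,d\Lambda\Big)^{1/2}\Big(\int\sum_{n<N}\pi_ng_n^2\,d\Lambda\Big)^{1/2}\le C\varepsilon Y^C.$$

Here we used both $\Lambda\le\mathbf P$ and $\Lambda\le\mathbf P'$. With (C.3), this gives

$$|\mathbf ES-\mathbf E'S'|\le C\varepsilon Y^C. \tag{C.6}$$

In particular, $|h_j(w)-h_j(w')|\le C(Y(w)+Y(w'))^C|w-w'|/\sqrt\eta$. Combine this with (C.5) and Hölder's inequality. For $1\le L\le k$ we get

$$|\mathbf ES-\mathbf E'S'|\le\int|h_L(w_{N_L})|\,d(\mathbf P-\Lambda)+\int|h_L(w_{N_L}')|\,d(\mathbf P'-\Lambda)+C\varepsilon Y^CL^{-6}. \tag{C.7}$$

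*Step 5: Decay.* Let $\mu_k$ be the supremum of $|h_0(w)|$ over all inputs, all unit $b$ supported in block $k$, and all $w$ with $Y(w)^{\gamma+2}\le\sqrt k$. Then $\mu_k\le Ck^C$. For $j\le k/2$ and every $w$,

$$|h_j(w)|\le\mu_{k-j}+CY(w)^Ck^{-3}, \tag{C.8}$$

because the last term dominates $|h_j(w)|$ when $Y(w)^{\gamma+2}>\sqrt{k/2}$.

Let $k$ be large, let $L=\lfloor\sqrt k\rfloor$, and start the unforced recursion with $Y(w_0)^{\gamma+2}\le\sqrt k$. By Lemma 2, $Y(w_{N_L})$ has bounded moments of the orders needed. So $Y(w_{N_L})\le\bar Y$ with probability at least $1/2$, for a constant $\bar Y$.

For a state $w$ with $Y(w)\le\bar Y$, compare the recursions started from $w$ and $-w$ at time $N_L$. Apply (C.7) over the next $L$ blocks. By (C.4), $\Lambda$ has mass at least $c$ for small $\eta$. Oddness and (C.8) give

$$2|h_L(w)|\le2(1-c)\mu_{k-2L}+Ck^{-3}.$$

For the other states use (C.8) directly. Since $h_0(w_0)=\mathbf Eh_L(w_{N_L})$,

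$$\mu_k\le(1-c/2)\max(\mu_{k-L},\mu_{k-2L})+Ck^{-3}.$$

As $L/k\to0$, induction on $k$ gives $\mu_k\le Ck^{-2}$. Now (9) follows from (C.8) with $j=0$, and from Lemma 2 if $k=0$.

To prove (10), take $w_0'=w_0$. For $k=0$, use (C.6). For $k\ge1$, take $L=\lceil k/2\rceil$ in (C.7), and bound both integrals using (C.3), Lemma 2 and (9) applied to $h_L$. ∎

## APPENDIX D
## PROOF OF THEOREM 2

We keep the normalization $a=1$, which leaves $\eta\nu/a$ unchanged. Put $Y=Y(w_0)$ and $\zeta_i=f(t_i+v_i)-\psi(t_i)$. Then

$$w_n=J_nw_0-\eta\sum_{i<n}\zeta_iJ_{n,i+1}X_i-\eta\sum_{i<n}r(t_i)J_{n,i+1}X_i.$$

By Property 2 and Theorem 4, the last term has $L^2$ norm at most $C\eta Y^C$. The other two have norm at most $C\sqrt{\eta Y}$. Dropping the last term therefore changes $\Sigma_n$ by $O(\eta^{3/2}Y^C)$.

The $\zeta_i$ are centered and orthogonal. The function $f^2*p_v-\psi^2$ is Lipschitz, so Theorem 1 gives $\mathbf E\zeta_i^2=\nu+O(\sqrt{\eta Y})$. Finally, telescoping gives

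$$\sum_{i<n}\eta(2-\eta|X_i|^2)J_{n,i+1}X_iX_i^TJ_{n,i+1}^T=I-J_nJ_n^T.$$

These facts prove (2).

Suppose that $J_n\to0$. Its factors are invertible, so $J_{n,i}\to0$ for each $i$. The first bound in (8) then shows that all blocks of the original input are finite. By Lemma 2, there is a time $i$, depending on the input and $w_0$, at which the required moment of $Y(w_i)$ is at most $C$. Apply (2) conditionally from time $i$, average, and let $n\to\infty$. This gives

$$\limsup_n\Big\|\Sigma_n-\frac{\eta\nu}{2}I\Big\|\le C\eta^{3/2}.$$

For random inputs, $\mathbf Et_n^2=\mathbf E[X_n^T\Sigma_nX_n]$. Theorem 1 bounds $\Sigma_n$ by a deterministic constant, so the reverse Fatou lemma gives (3). ∎

## REFERENCES

[1] B. Chen, L. Xing, H. Zhao, N. Zheng, J. C. Príncipe, "Generalized correntropy for robust adaptive filtering," arXiv:1504.02931, 2015.

[2] V. H. Nascimento, J. C. M. Bermudez, "Probability of divergence for the least-mean fourth algorithm," *IEEE Trans. Signal Process.*, vol. 54, 2006.

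[3] T. Y. Al-Naffouri, A. H. Sayed, "Adaptive filters with error nonlinearities: mean-square analysis and optimum design," *EURASIP J. Appl. Signal Process.*, 2001.

[4] B. Chen, L. Xing, J. Liang, N. Zheng, J. C. Príncipe, "Steady-state mean-square error analysis for adaptive filtering under the maximum correntropy criterion," *IEEE Signal Process. Lett.*, vol. 21, 2014.

[5] H. J. Kushner, A. Shwartz, "Weak convergence and asymptotic properties of adaptive filters with constant gains," *IEEE Trans. Inf. Theory*, vol. 30, 1984.

[6] J. A. Bucklew, T. G. Kurtz, W. A. Sethares, "Weak convergence and local stability properties of fixed step size recursive algorithms," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[7] L. Yu, K. Balasubramanian, S. Volgushev, M. A. Erdogdu, "An analysis of constant step size SGD in the non-convex regime: asymptotic normality and bias," arXiv:2006.07904, 2020.

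[8] Y. Zhang, D. Huo, Y. Chen, Q. Xie, "A piecewise Lyapunov analysis of sub-quadratic SGD: applications to robust and quantile regression," arXiv:2504.08178, 2025.

[9] W. A. Sethares, D. A. Lawrence, C. R. Johnson, R. R. Bitmead, "Parameter drift in LMS adaptive filters," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 34, 1986.

[10] B. Hassibi, A. H. Sayed, T. Kailath, "$H^\infty$ optimality of the LMS algorithm," *IEEE Trans. Signal Process.*, vol. 44, 1996.

[11] S. Aspandiiarov, R. Iasnogorodski, M. Menshikov, "Passage-time moments for nonnegative stochastic processes and an application to reflected random walks in a quadrant," *Ann. Probab.*, vol. 24, 1996.

[12] M. Hairer, J. C. Mattingly, M. Scheutzow, "Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations," *Probab. Theory Relat. Fields*, vol. 149, 2011.

[13] A. Benveniste, M. Métivier, P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer, 1990.

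[14] F. Móricz, "Moment inequalities and the strong laws of large numbers," *Z. Wahrsch. Verw. Gebiete*, vol. 35, 1976.

[15] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
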